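# Lower Bounds for Markov Bases in the Spectral Analysis of Ranked Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data sets of rankings of $n$ items with the same first order summary can be connected by changing three rankings at a time. We show that for every spectral summary of fixed order $k\ge2$ the corresponding number is $n^{\Theta(n^{2k})}$. Adjoining to the first order summary only the count of even rankings already raises it to at least $2^{cn^2}$ for large $n$. The lower bounds come from fibers with exactly two points.

## 1. Introduction.

Suppose that twelve people rank four items, and that each even permutation is chosen once. Record how many people put each pair of items in each pair of positions. The twelve odd permutations give the same record. No third data set does, because a function on $S_4$ whose pair counts vanish is a multiple of the sign. A Markov chain which preserves the record must therefore change all twelve rankings at once, or never move. Had we recorded only the positions of single items, changing three rankings at a time would have been enough.

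This paper determines how this gap grows with the number of items. A *data set* is a function $f:S_n\to\mathbb N$, and its *size* is $N=\sum f(\pi)$. For a partition $\lambda$ of $n$, let $V_\lambda$ be the space of real functions on $S_n$ spanned by the matrix entries of the corresponding irreducible representation. Let $\Lambda$ be a set of partitions containing $(n)$, and put

$$V_\Lambda=\bigoplus_{\lambda\in\Lambda}V_\lambda,\qquad d=\dim V_\Lambda .$$

The *spectral summary* of $f$ is its projection onto $V_\Lambda$ (Diaconis (1989)). A *fiber* consists of all data sets with a given summary. The *Markov degree* $D(\Lambda)$ is the least $D$ such that every fiber is connected by steps which stay in the fiber and replace at most $D$ rankings. It is also the largest degree of a minimal generator of the associated toric ideal.

The *first order summary* is $\Lambda=\{(n),(n-1,1)\}$. For it, Diaconis and Sturmfels (1998, Theorem 6.1) proved that $D\le n$, which makes their fiber walks feasible. They ended by proposing the same analysis for other pieces of the spectrum. We show that no comparable bound holds there.

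Write $\lambda'$ for the conjugate of $\lambda$. The *order* of $\lambda$ is $\min(n-\lambda_1,\,n-\lambda'_1)$, and the order of $\Lambda$ is the largest order of a member. For $n\ge5$, the counts of ordered pairs and of unordered pairs are both summaries of order two. Table 1 covers all summaries of bounded order. Its last two lines are the results of this paper.

**Table 1.** Markov degree as $n\to\infty$. Here $c,C>0$ are absolute constants.

| Summary | $D(\Lambda)$ | Source |
|---|---|---|
| order $0$ | $1$ | immediate |
| first order summary | $3$ | Yamaguchi, Ogawa and Takemura (2014) |
| the five other summaries of order $1$ | between $2^{cn^2}$ and $n^{Cn^2}$ | Theorem 5.3 |
| any summary of fixed order $k\ge2$ | $n^{\Theta(n^{2k})}=d^{\Theta(d)}$ | Theorem 4.1 |

The value $d^{\Theta(d)}$ is the largest possible for any statistic with $d$ coordinates taking the values $0,\pm1$. So from order two on, the group structure saves at most a constant factor in the exponent. The third line includes the first order summary together with one extra number, the count of even rankings.

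Section 2 reduces spectral summaries to marginal counts, gives the upper bound, and reviews earlier work. Section 3 builds linear dependencies with large coefficients. Section 4 turns these into fibers for order two and higher. Section 5 treats order one. It then shows that, for large $n$, exactly three summaries with $d\le2^{n/65}$ have Markov degree below $2^{cn^2}$.

All bounds concern the worst fiber. They say nothing about typical data or small $n$.

## 2. Spectral Basics.

**A. Specht polynomials and an upper bound.** For a filling $T$ of the diagram of $\lambda$ by $1,\dots,n$, let $F_T$ be the product of the differences $z_j-z_i$ over all pairs with $i$ above $j$ in a column. Let $S_n$ act by $\pi z_i=z_{\pi(i)}$, so that $\pi F_T=F_{\pi T}$. We use three standard facts (see James (1978)).

- The $F_T$ span the irreducible representation indexed by $\lambda$.
- $F_T$ is the signed sum of the images of $\prod_i z_i^{\mathrm{row}(i)-1}$ under the permutations that preserve each column. These images are distinct.
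- $V_{\lambda'}=\mathrm{sgn}\cdot V_\lambda$.

It follows that $V_\lambda$ is spanned by the functions

$$\pi\longmapsto\text{the coefficient of a fixed monomial in }F_{\pi T},\tag{2.1}$$

which take only the values $0,\pm1$.

LEMMA 2.1. For every $\Lambda$ we have $D(\Lambda)\le(2d+1)^d$. The same bound holds for the degree of every reduced Gröbner basis of the toric ideal.

PROOF: A *move* is an integer function $x$ orthogonal to $V_\Lambda$. A nonzero move is *indecomposable* if it is not the sum of two nonzero moves without cancellation. Indecomposable moves connect every fiber and contain every reduced Gröbner basis (Sturmfels (1996, Chapter 4)).

Choose a basis of $V_\Lambda$ among the functions (2.1). An indecomposable move becomes a sequence of $\sum|x(\pi)|$ vectors in $\{0,\pm1\}^d$ with sum zero, no proper nonempty subsequence of which has sum zero. By the Steinitz lemma (Grinberg and Sevast'yanov (1980)), the sequence can be ordered so that all partial sums lie in $[-d,d]^d$. Its nonempty partial sums are distinct integer points, so there are at most $(2d+1)^d$ of them. □

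**B. Restriction to blocks.** A *$j$-point marginal* of $f$ is the number of its rankings that take prescribed values at $j$ prescribed points. Partition $\{1,\dots,n\}$ into *blocks*, and let $Y$ be the group of permutations preserving each block. A marginal is *transversal* if its points lie in different blocks. Call $\lambda$ *tall* if $\lambda'_1>\lambda_1$.

LEMMA 2.2. Let $\Lambda$ have order $k\ge1$, and suppose at least $2k+1$ blocks are singletons. Let $f$ be a data set supported on $Y\cap A_n$.

(a) A data set supported on $A_n$ with the same $k$-point marginals as $f$ lies in the fiber of $f$.

(b) Every $g$ in the fiber of $f$ is supported on $Y$, and has the same transversal marginals on at most $k$ points as $f$. If $\Lambda$ contains a tall partition, then $g$ is also supported on $A_n$.

PROOF: If $\lambda\in\Lambda$ is not tall, each monomial of $F_T$ involves at most $k$ variables. So (2.1) is a sum of functions that each depend on at most $k$ values of $\pi$. On $A_n$ the spaces $V_\lambda$ and $V_{\lambda'}$ agree, so the same holds there for tall $\lambda$. This proves (a).

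For (b), choose $\lambda\in\Lambda$ of order $k$. Put $\nu=\lambda'$ if $\lambda$ is tall and $\nu=\lambda$ otherwise. Realize the representation $\lambda$ on the Specht polynomials of shape $\nu$, twisting by the sign if $\lambda$ is tall. Give the dual space an invariant inner product.

Let $\ell$ be evaluation at a point $z$ that is constant on blocks. Then $\ell$ is fixed by $Y\cap A_n$. The function $\pi\mapsto\|\pi\ell-\ell\|^2$ is non-negative, lies in $V_{(n)}\oplus V_\lambda$, and vanishes on the support of $f$. Hence it vanishes on the support of $g$. Every $\pi$ in that support therefore satisfies

$$F_{\pi T}(z)=\pm F_T(z)\quad\text{for all $T$ of shape $\nu$ and all $z$ constant on blocks,}\tag{2.2}$$

with a sign depending only on $\pi$.

Suppose such a $\pi$ sends a point $i$ of block $B$ into another block $B'$. The columns of $\nu$ of length at least two contain between $2$ and $2k$ cells. Fill them with a set $E$ consisting of $i$ and singletons outside $B\cup B'$. As a polynomial in the block values, $F_T$ involves all $|E|$ blocks that meet $E$. But $F_{\pi T}$ involves at most $|E|-1$ of these blocks, since $\pi(i)\in B'$. This contradicts (2.2). Thus $g$ is supported on $Y$.

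Next let $i_1,\dots,i_j$, with $0\le j\le k$, lie in different non-singleton blocks. Place them below the first row of $\nu$, and fill the remaining cells of the columns of length at least two with singletons. Let $i'_l$ be a point in the block of $i_l$. In $\prod_i z_i^{\mathrm{row}(i)-1}$, replace each $z_{i_l}$ by $z_{i'_l}$. For $\pi\in Y$, the coefficient of the resulting monomial in $F_{\pi T}$ is $1$ if $\pi(i_l)=i'_l$ for all $l$, and is $0$ otherwise. So on $Y$ the indicator of this event, multiplied by the sign if $\lambda$ is tall, agrees with a member of $V_\lambda$.

The case $j=0$ of this argument applies to any member of $\Lambda$. If some member is tall, it shows that the sign agrees on $Y$ with a member of $V_\Lambda$. Then $\sum g\,\mathrm{sgn}=\sum f\,\mathrm{sgn}=N$, so $g$ is supported on $A_n$. The sign factor can thus be ignored whenever it occurs, and (b) follows. □

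**C. Literature Review for Ranked Data and Large Moves.** Diaconis and Eriksson (2006) lowered the bound for the first order summary to $n-1$ for $n\ge4$, and conjectured the value three. Yamaguchi, Ogawa and Takemura (2014) proved the conjecture. Sturmfels and Welker (2012) study other toric models for rankings. We know of no earlier determination of the growth of $D(\Lambda)$ for a summary in the last two lines of Table 1.

The associated polytopes are known to be complicated. Barvinok and Vershik (1988) and Onn (1993) treat convex hulls of orbits in higher representations. Cunningham and Wang (2004) and Hood and Perkinson (2004) find exponentially many facets for the even permutation matrices. For contingency tables, De Loera and Onn (2006) showed that Markov bases of three-way tables can contain arbitrary integer vectors.

Several of our tools are borrowed. The proof of Lemma 2.1 is the Steinitz argument in the form given by Eisenbrand, Hunkenschröder and Klein (2018). The use of Hadamard matrices to produce large coefficients from zero-one systems goes back to Håstad (1994) and Alon and Vu (1997). Relations among relations are the basis of Santos and Sturmfels (2003), and Berstein and Onn (2009) use circuits of circuits for lower bounds. Section 4 realizes a Lawrence lifting (Sturmfels (1996, Chapter 7)) inside $S_n$. Section 5 identifies vertices of a long doubling complex, as Newman (2019) does to obtain large torsion, and excludes unwanted triangles by convexity in the spirit of Behrend (1946).

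## 3. Circuits with Large Coefficients.

A *relation* of a finite list of rational vectors is the coefficient vector of a vanishing linear combination. Lists may have repeated members. A *circuit* is a nonzero relation of minimal support. Any relation supported within the support of a circuit is a multiple of it.

Say that a list *has gain* $M>1$ if there are two circuits $p,q$ and two positions $a,b$, lying in both supports, with

$$\frac{q_b\,p_a}{q_a\,p_b}=M.\tag{3.1}$$

This ratio is unchanged by rescaling $p$ or $q$. When both are scaled to coprime integers, one of them has an entry of absolute value at least $\sqrt M$.

We will use the following observation. Suppose part of a list is linearly independent, and reduce the other members modulo its span. A circuit of the reduced list extends uniquely to a relation of the whole list, and by uniqueness the extension is a circuit. So any gain of the reduced list is a gain of the whole list.

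**A. Permutation matrices.** Let $P(\pi)$ be the matrix with a $1$ in each cell $(i,\pi(i))$ and zeros elsewhere. Let $s\ge2$ be a power of two, and put $h=5s$. Take $3h$ points $A_j,B_j,C_j$, indexed by $j\in\mathbb Z/h$, and let

$$\sigma=\prod_j(A_j\;C_j\;B_j).$$

LEMMA 3.1. There is a list of at most $h^2+3$ distinct even permutations of these points whose matrices have gain $s^{h^2/5}$. Each of them differs from $\sigma$ at every point.

PROOF: We first build a list of zero-one vectors. For each $m\in\mathbb Z/h$ take basis vectors $u_{m,0},\dots,u_{m,s}$ and $w_{m,1},\dots,w_{m,s}$. For each of these, say $e$, take a further basis vector $\bar e$. Let $H$ be a Hadamard matrix of order $s$, so that its entries are $\pm1$ and $HH^{\mathsf T}=sI$. Consider the vectors

(i) $e+\bar e$, for each unbarred basis vector $e$;

(ii) $w_{m,j}-\sum_{i=1}^sH_{ij}u_{m,i-1}$, for $1\le j\le s$;

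(iii) $\sum_{j=1}^sH_{ij}w_{m,j}-u_{m,i}$, for $1\le i\le s$;

(iv) $u_{m,s}-u_{m+1,0}$;

(v) $u_{0,0}$ and $u_{h-1,s}$.

In (ii)–(iv), let $m$ range over $\mathbb Z/h$ and replace each term $-e$ by $+\bar e$. This gives $(4s+2)h+2\le h^2+2$ distinct nonzero zero-one vectors.

The vectors (i) and (ii) are linearly independent. Modulo their span, the $u_{m,i}$ form a basis and (iii) becomes $s\,u_{m,i-1}-u_{m,i}$. In this quotient the two vectors (v) lie in two circuits. One uses the vector (iv) with $m=h-1$, and has coefficients $(1,-1)$ on (v). The other uses the path formed by all of (iii) and the remaining vectors (iv), and has coefficients $(s^{sh},-1)$ on (v). So the list has gain $s^{sh}=s^{h^2/5}$.

Now let $\gamma(j,l)$ be the cycle $(A_j\;B_l\;C_j)$, and put $U(j,l)=P(\gamma(j,l))-I$. Among these matrices, only $U(j,l)$ is nonzero in cell $(A_j,B_l)$. Hence they are linearly independent, and remain so when $I$ is included.

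Identify the $4s+2\le h$ basis vectors having first index $m$ with distinct matrices $U(j,j+m)$. Use $j=0$ for $u_{m,s}$ and $j=1$ for $\bar u_{m,0}$. Each of our zero-one vectors then involves pairwise disjoint cycles. For (iv) the cycles are $\gamma(0,m)$ and $\gamma(1,m+2)$, and every other vector involves a single value of $m$.

The product of the cycles involved in a vector $v$ is an even permutation with matrix $I+v$. List these permutations together with the identity. Reducing modulo $I$ recovers the zero-one list, so the gain is preserved. Finally, our permutations move points only in the direction $A\to B\to C\to A$, while $\sigma$ moves every point in the opposite direction. □

Diaconis and Sturmfels remark that term orders other than reverse lexicographic ones can need much larger Gröbner bases. Sturmfels (1997, Example 1.5) asks for bounds on their degree. The lemma gives the order of magnitude of the logarithm.

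COROLLARY 3.2. For the first order summary and $n\ge30$, the largest degree of a reduced Gröbner basis, over all term orders, lies between $(n/30)^{n^2/360}$ and $(2n^2)^{n^2}$.

PROOF: Choose $s$ with $15s\le n<30s$. Lemma 3.1 gives a circuit which, scaled to coprime integers, has degree at least $s^{5s^2/2}$. Every such circuit occurs in some reduced Gröbner basis (Sturmfels (1996, Proposition 4.11)). The upper bound is Lemma 2.1 with $d=(n-1)^2+1$. □

**B. Circuits of circuits.** Circuits are themselves vectors, so we may form lists of them. This raises the gain to a power.

LEMMA 3.3. Let the list $\mathcal A$ have gain $M$ at positions $a,b$, and let $r\ge1$. Form $\mathcal A^+$ by adding $r+1$ further copies of each of these two members. Then there is a list of $2r+6$ circuits of $\mathcal A^+$ which has gain $M^r$.

PROOF: Scale the circuits in (3.1) so that $p_a=q_a=1$, and hence $q_b=Mp_b$. Call the positions of the repeated members $a_0,\dots,a_{r+1}$ and $b_0,\dots,b_{r+1}$. Let $\alpha_i$ be the unit vector at $a_i$, and let $\beta_j$ be $p_b$ times the unit vector at $b_j$. Using $a_i$ and $b_j$ in place of $a$ and $b$ gives circuits

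$$p^{i,j}=\bar p+\alpha_i+\beta_j,\qquad q^{i,j}=\bar q+\alpha_i+M\beta_j$$

of $\mathcal A^+$. Here $\bar p$ and $\bar q$ are the parts of $p$ and $q$ outside $a,b$.

Consider a linear combination of these circuits, with total weight $\theta$ on the $p^{i,j}$ and $\theta'$ on the $q^{i,j}$. If its $\alpha$ and $\beta$ parts vanish, then $\theta+\theta'=\theta+M\theta'=0$. So $\theta=\theta'=0$, and the whole combination vanishes. We may therefore drop $\bar p$ and $\bar q$ without changing the relations.

Our list consists of

- four *end vectors* $p^{0,0},\ q^{0,0},\ p^{r+1,r+1},\ q^{r+1,r+1}$;
- the *short path* $p^{0,r+1}=\alpha_0+\beta_{r+1}$;
- the *long path* $p^{0,1},q^{1,1},p^{1,2},\dots,q^{r,r},p^{r,r+1}$.

We have

$$\alpha_0=\frac{Mp^{0,0}-q^{0,0}}{M-1},\qquad \beta_{r+1}=\frac{q^{r+1,r+1}-p^{r+1,r+1}}{M-1},$$

$$p^{0,1}+\sum_{i=1}^rM^{-i}\,(p^{i,i+1}-q^{i,i})=\alpha_0+M^{-r}\beta_{r+1}.$$

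Thus each path, together with the end vectors, carries a relation with no zero coefficient. Both relations are circuits, since they involve $5$ vectors of rank $4$ and $2r+5$ vectors of rank $2r+4$. Their coefficients agree at $p^{0,0}$ and differ by the factor $M^r$ at $p^{r+1,r+1}$. □

**C. A rigid array.** Iterating Lemma 3.3 gives a tower of lists, which we now combine into one array.

LEMMA 3.4. Let $k\ge2$, with $s,h,\sigma$ as in Section 3A. There are index sets $J_1,\dots,J_k$ of size at most $(2h+1)^2$, even permutations $\rho_i$ $(i\in J_1)$ differing from $\sigma$ at every point, and an array $x$ of coprime integers on $J_1\times\dots\times J_k$, with the following properties.

(a) For all values of the indices not summed over,

$$\sum_{t_1}x(t)P(\rho_{t_1})=0,\qquad\sum_{t_j}x(t)=0\quad(2\le j\le k).\tag{3.2}$$

(b) Every solution of (3.2) supported within the support of $x$ is a multiple of $x$.

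(c) Some entry of $x$ has absolute value at least $s^{h^{2k}/10}$.

PROOF: Let $\mathcal A_1$ be the list of matrices in Lemma 3.1. Obtain $\mathcal A_{j+1}$ from $\mathcal A_j$ by Lemma 3.3 with $r=h^2$. Then $\mathcal A_k$ has gain $s^{h^{2k}/5}$.

Put $\mathcal B_j=\mathcal A_j^+$ for $j<k$ and $\mathcal B_k=\mathcal A_k$. Write $\mathcal B_j=(v^j_i)_{i\in J_j}$. Each list has at most $4h^2+8\le(2h+1)^2$ members. The members of $\mathcal B_1$ are matrices $P(\rho_i)$, and for $j\ge2$ each $v_i^j$ is a circuit of $\mathcal B_{j-1}$.

For a circuit $c$ of $\mathcal B_k$ define

$$x_c(t)=c(t_k)\;v^k_{t_k}(t_{k-1})\;v^{k-1}_{t_{k-1}}(t_{k-2})\cdots v^2_{t_2}(t_1).$$

In each sum of (3.2), the factors that depend on the summation index pair a circuit of $\mathcal B_j$ with the members of $\mathcal B_j$. So $x_c$ satisfies (3.2).

Let $y$ be a solution supported within the support of $x_c$. For fixed $t_2,\dots,t_k$, the vector $y(\cdot,t_2,\dots,t_k)$ is a relation of $\mathcal B_1$ supported within the circuit $v^2_{t_2}$. Hence

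$$y(t)=y_2(t_2,\dots,t_k)\,v^2_{t_2}(t_1).$$

The equation for $t_2$ says that $y_2(\cdot,t_3,\dots,t_k)$ is a relation of $\mathcal B_2$. The equations for $t_3,\dots,t_k$ pass to $y_2$, and $y_2$ vanishes wherever the product of the remaining factors of $x_c$ does. Repeating the argument, we arrive at a relation of $\mathcal B_k$ supported within $c$. So $y$ is a multiple of $x_c$.

Finally, let $p,q,a,b$ exhibit the gain of $\mathcal B_k$. Choose two index tuples, ending in $a$ and in $b$, at which the product of the factors $v^j$ is nonzero. At these tuples the arrays $x_p$ and $x_q$ have the ratio (3.1), equal to $s^{h^{2k}/5}$. After scaling to coprime integers, one of the two arrays satisfies (c). □

## 4. Summaries of Order Two and Higher.

THEOREM 4.1. Let $\Lambda$ have order $k$, where $2\le k\le n/64$. Then some fiber consists of exactly two data sets. They have no ranking in common, and their size $N$ satisfies

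$$\log D(\Lambda)\ \ge\ \log N\ \ge\ \frac1{10}\Big(\frac n{13k}\Big)^{2k}\log\max\Big(2,\frac n{64k}\Big).\tag{4.1}$$

For fixed $k\ge2$ and $n\to\infty$, we have $\log D(\Lambda)=\Theta(n^{2k}\log n)=\Theta(d\log d)$, with constants depending only on $k$.

PROOF: Let $s$ be the largest power of two with $32ks\le n$, and put $h=5s$. Then $s\ge\max(2,n/64k)$ and $h>n/13k$. Take $x$ and the $\rho_i$ from Lemma 3.4. We use the following blocks.

- The *main block* consists of the $3h$ points of Section 3A.
- The *switch block* has three points. Fix a three-cycle $\omega$ on it.
- There are $k$ *index blocks*. Each consists of a point $o$ and two sets $R,R'$ of $2h+1$ points. In the $j$th index block, encode the members of $J_j$ by distinct cycles $(o\;u\;u')$ with $u\in R$ and $u'\in R'$.

All other points are singletons. There are at least $2k+1$ of them, because

$$3h+3+k(4h+3)+(2k+1)=15s+4+k(20s+5)\le32ks\qquad(k,s\ge2).$$

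For $t\in J_1\times\dots\times J_k$, define two even permutations $\pi_t^0$ and $\pi_t^1$. On the $j$th index block both act as the cycle encoding $t_j$. On the switch and main blocks, $\pi_t^0$ acts as the identity and $\sigma$, while $\pi_t^1$ acts as $\omega$ and $\rho_{t_1}$. Write $x=x^+-x^-$ for the decomposition into positive and negative parts. Put

$$f(\pi^1_t)=f'(\pi^0_t)=x^+(t),\qquad f(\pi^0_t)=f'(\pi^1_t)=x^-(t),$$

and let $f,f'$ vanish elsewhere. These data sets have disjoint supports and size $N=\sum|x(t)|\ge s^{h^{2k}/10}$.

We first check that they lie in one fiber. By Lemma 2.2(a), it suffices to show that

$$\sum_t x(t)\,\big(\phi(\pi_t^1)-\phi(\pi_t^0)\big)=0$$

whenever $\phi$ is the indicator of prescribed values at $k$ points. If no point lies in the switch or main block, every term is zero. If the points miss the $j$th index block for some $j\ge2$, the sum over $t_j$ is zero by (3.2). Otherwise there is one point in each of the index blocks $2,\dots,k$, and exactly one in the switch or main block. The sum over $t_1$ is then a combination of $\sum_{t_1}x(t)$ and entries of $\sum_{t_1}x(t)P(\rho_{t_1})$. This matrix vanishes, and so does its row sum $\sum_{t_1}x(t)$.

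Now let $g$ be any data set in the fiber, and let $\pi$ be a ranking in its support. By Lemma 2.2(b), $\pi$ preserves the blocks. Moreover, any values that $\pi$ takes on at most $k$ points in different blocks are taken jointly by some ranking of $f$.

On an index block, therefore, $\pi$ sends $o$ into $R$. It fixes each point of $R$ or sends it into $R'$, and it fixes each point of $R'$ or sends it to $o$. So it is a single cycle $(o\;u\;u')$, and this cycle is identified by the one condition $\pi(u)=u'$. The transversal marginals on the $k$ index blocks now show that these cycles encode a tuple $t$, and that exactly $|x(t)|$ rankings of $g$ encode each $t$.

On the switch block, $\pi$ agrees at each point with the identity or with $\omega$, so it equals one of them. We determine the main block from two-point marginals, which are available because $k\ge2$. If the switch is the identity, the marginals between the switch and main blocks force $\pi$ to agree with $\sigma$ on the main block. If the switch is $\omega$, they force it to differ from $\sigma$ at every point. The marginals between the first index block and the main block force it to agree at each point with $\sigma$ or $\rho_{t_1}$. So in the second case it equals $\rho_{t_1}$. Hence $\pi$ is $\pi_t^0$ or $\pi_t^1$.

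It follows that $g-f$ takes opposite values $y(t)$ and $-y(t)$ at $\pi^1_t$ and $\pi_t^0$, where the integer array $y$ is supported within the support of $x$. Consider the marginals on one cell of the main block not used by $\sigma$, together with the index blocks $2,\dots,k$. These give the first equation of (3.2) for $y$. The marginals on the switch block and all index blocks but the $j$th give the others.

By Lemma 3.4(b), $y=\theta x$. Here $\theta$ is an integer, since the entries of $x$ are coprime. Non-negativity of $g$ leaves only $\theta=0$ and $\theta=-1$. So $g$ is $f$ or $f'$, and (4.1) follows.

For the last assertion, the proof of Lemma 2.2(a) shows that $V_\Lambda$ lies in the span of the $k$-point indicators and their products with the sign. Thus $d\le2n^{2k}$. A shape with $k$ cells below its first row has at least $\binom{n-k}{k}$ standard tableaux: begin the first row with $1,\dots,k$, and choose the entries of the lower rows from the rest. Thus $d\ge\binom{n-k}{k}^2$. Now combine (4.1) with Lemma 2.1. □

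REMARKS: 1. For the counts of ordered or of unordered pairs, the theorem gives $D=n^{\Theta(n^4)}$. A Gröbner basis generates the ideal, so by Lemma 2.1 the reduced Gröbner basis has degree $n^{\Theta(n^4)}$ for every term order.

2\. The data sets $f$ and $f'$ have the same multiset of counts. Each therefore has probability $1/2$ under both the uniform and the hypergeometric distribution on the fiber. A chain that replaces fewer than $N$ rankings per step, started at $f$, stays at total variation distance $1/2$ from either target.

## 5. The Sign.

A summary of order one does not record pair marginals, so the preceding construction is unavailable. The sign supplies a different constraint. It can exclude the identity, and then a count of fixed points can force every ranking to be a shortest cycle.

**A. A doubling complex.** Call a function on the triangles of a graph *balanced* if its sum over the triangles containing any given edge is zero.

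LEMMA 5.1. There is a constant $w$ with the following property. For each $L\ge1$ there is a graph $K$, properly colored by $1,2,3$, whose vertices have *levels* in $\{1,\dots,L\}$, such that:

(a) each level has at most $w$ vertices, and the levels of adjacent vertices differ by at most one;

(b) the balanced functions are the multiples of one function $x$ with coprime integer values, and $\max|x|=2^L$.

PROOF: Fix a triangulated Möbius band in which the boundary circle and the central circle are disjoint induced subcomplexes with the same number of edges. Take $L$ copies, and glue the central circle of each to the boundary circle of the next. Attach a cone over the first boundary circle and another over the last central circle.

Cutting a band along its central circle gives an annulus. The oriented boundary of this annulus is the boundary circle minus twice the central circle. A two-cycle of our complex must be a constant multiple of the orientation on each annulus and on each cone. The conditions along the circles force these constants to be proportional, up to signs, to

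$$1,\ 1,\ 2,\ 4,\ \dots,\ 2^{L-1},\ 2^L,$$

and these values do give a cycle.

Let $K$ be the graph of the barycentric subdivision, colored by dimension. Its triangles are exactly the two-faces of the subdivision. Orient them by the order of the colors. The sign of an edge in the boundary of a triangle then depends only on the colors of its ends. So balanced functions are the same as two-cycles, which proves (b).

Give each vertex the index of the first band containing it. Give the remaining vertices of the two cones the levels $1$ and $L$. This proves (a). □

**B. Folding.** The graph $K$ has order $L$ vertices. We map it onto a graph with $O(\sqrt L)$ vertices in which its triangles can still be recognized.

LEMMA 5.2. Let $m\ge3$. For some $L\ge m^2$, the graph $K$ has a color-preserving map onto a graph $\Gamma$ with at most $135wm$ vertices, which is bijective on edges. The vertices of $\Gamma$ carry integer *weights*, and the images of the triangles of $K$ are exactly the triangles of $\Gamma$ of total weight $0$ or $1$.

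PROOF: In the square lattice with coordinates $(u,v)$, take the path that runs back and forth along the $m$ rows $v=0,3,\dots,3m-3$, with $0\le u\le m$. Consecutive rows are joined at alternate ends by three vertical steps. Two points of this path at $\ell_1$-distance at most two are at most two steps apart along it.

Replace $(u,v)$ by $(u,v,-u-v)$. Split each step in two, first raising one coordinate and then lowering another. This gives points $\xi(1),\dots,\xi(L)$ of $\mathbb Z^3$, with $L\ge m^2$. Each has coordinate sum $0$ or $1$, and consecutive points differ in one coordinate. Each coordinate takes at most $5m$ values. An inserted point has the same first two coordinates as one of its neighbors, so

$$\|\xi(l)-\xi(l')\|_1\le2\quad\text{implies}\quad|l-l'|\le6.\tag{5.1}$$

Number the vertices within each level of $K$. To the $i$th vertex of level $l$, if it has color $c$, give the weight $\xi_c(l)$ and the *name*

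$$\big(c,\ \xi_c(l),\ l\bmod 9,\ i\big).$$

Let $\Gamma$ be obtained by identifying vertices with the same name. It has at most $3\cdot5m\cdot9\cdot w$ vertices.

The vertices of a triangle of $K$ lie in at most two consecutive levels, and $\xi$ changes in only one coordinate between these levels. So the triple of weights is one of the points $\xi(l)$, and its total is $0$ or $1$. For the same reason, the two weights on an edge $e$ of $K$ are the corresponding coordinates of $\xi(l_e)$, where $l_e$ is the level of one of its ends.

Two integer points with coordinate sums in $\{0,1\}$ that agree in two coordinates are at distance at most one. So if two edges have the same image, their points $\xi(l_e)$ are at distance at most one. If the images of three edges form a triangle of total weight $0$ or $1$, their points $\xi(l_e)$ are each within distance one of its triple of weights.

In either case, (5.1) shows that the levels of all the ends involved differ by at most eight. Among such vertices, equal names imply equal vertices. Hence the two edges coincide in the first case, and the three edges form a triangle of $K$ in the second. □

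**C. The lower bound.** For $n\ge4$ the partitions of order at most one are $(n)$, $(n-1,1)$, $(2,1^{n-2})$ and $(1^n)$. There are six summaries of order one. All except the first order summary contain a tall partition.

THEOREM 5.3. There is a constant $c>0$ such that the following holds for all large $n$. Let $\Lambda$ have order one, and suppose it is not the first order summary. Then some fiber consists of exactly two data sets, which have no ranking in common and have size at least $2^{cn^2}$. Moreover,

$$2^{cn^2}\le D(\Lambda)\le(4n^2)^{2n^2}.$$

PROOF: Take the largest $m$ with $270wm+5\le n$, and let $K,\Gamma,x$ be as above. Form one block from the vertices of $\Gamma$, a twin $v'$ for each vertex $v$ of color $3$, and two further points. Let $\tau$ be the transposition of the last two points. The remaining points, of which there are at least three, are singletons.

To a triangle $v_1v_2v_3$ of $\Gamma$, indexed by color, assign the even permutation

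$$\tau\cdot(v_1\;v_2\;v_3\;v_3').\tag{5.2}$$

The one-point marginals of a data set of such rankings determine the number of its triangles on each edge of $\Gamma$, and are determined by these numbers. By Lemma 5.2 we may regard $x^+$ and $x^-$ as data sets of this kind. Since $x$ is balanced, Lemma 2.2(a) puts them in the same fiber. Their supports are disjoint, and their common size is at least $2^L\ge2^{m^2}$.

Let $g$ lie in this fiber. By Lemma 2.2(b), it has the same one-point marginals as $x^+$, and all its rankings are even. So each ranking is $\tau$ times an odd permutation of the vertices and twins. The nontrivial cycles of this odd permutation pass through color $1$, color $2$, color $3$ and the twins in cyclic order. It is not the identity, so it moves at least four points. The one-point marginals show that on average exactly four points are moved. Hence every ranking of $g$ has the form (5.2) for a triangle of $\Gamma$.

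Let $W$ denote the total weight of a triangle. The integer $W(W-1)$ is non-negative. Being quadratic in the three weights, it is a sum of functions of the three edges. Its total over $g$ therefore equals its total over $x^+$, which is zero. So every triangle of $g$ has $W\in\{0,1\}$ and comes from $K$.

The map from $K$ to $\Gamma$ is bijective on edges, so $g-x^+$ is a balanced integer function on $K$. It equals $\theta x$ for an integer $\theta$. Since $x$ takes both signs and $g\ge0$, we have $\theta\in\{0,-1\}$. Thus the fiber is $\{x^+,x^-\}$.

The upper bound is Lemma 2.1 with $d\le2(n-1)^2+2$. □

REMARK: The same fiber shows that the toric ideal of the even permutation matrices needs a generator of degree at least $2^{cn^2}$. The toric ideal of all permutation matrices is generated in degree at most three.

**D. The exceptional summaries.** The two lower bounds together cover every summary with subexponentially many parameters.

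COROLLARY 5.4. There is a constant $c>0$ such that, for all large $n$, the only summaries with $d\le2^{n/65}$ and $D(\Lambda)<2^{cn^2}$ are

$$\{(n)\},\qquad\{(n),(1^n)\},\qquad\{(n),(n-1,1)\}.$$

Their Markov degrees are $1$, $1$ and $3$.

PROOF: Suppose $\lambda\in\Lambda$ has order greater than $n/64$. If its first row and first column are both shorter than $n/64$, then all hook lengths are below $n/32$. By the hook length formula its dimension is at least $(32/e)^n$.

Otherwise put $j=\lfloor n/128\rfloor$. Then $\lambda$ or $\lambda'$ contains a shape with a first row of length $2j$ and $j$ further cells. The count of tableaux in the proof of Theorem 4.1 shows that the dimension is at least $\binom{2j}{j}\ge2^j$.

Since $d$ is at least the square of this dimension, both cases give $d>2^{n/65}$ for large $n$. So $\Lambda$ has order $k\le n/64$.

Order zero gives the first two exceptions. Order one is covered by Theorem 5.3. For $2\le k\le n/64$ the quantity $(n/13k)^{2k}$ increases with $k$, so (4.1) gives $\log_2D(\Lambda)\ge(n/26)^4/10$. □

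FINAL REMARK: Two cases are not settled here. At order one, the upper and lower bounds on $\log D$ differ by a factor of order $\log n$. For orders above $n/64$, where the summary itself has exponentially many parameters, we have proved no lower bound.

## References

1. Alon, N. and Vu, V. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* **79**, 133–160.

2. Barvinok, A. and Vershik, A. (1988). Convex hulls of orbits of representations of finite groups and combinatorial optimization. *Funct. Anal. Appl.* **22**, 224–225.

3. Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* **32**, 331–332.

4. Berstein, Y. and Onn, S. (2009). The Graver complexity of integer programming. *Ann. Comb.* **13**, 289–296.

5. Cunningham, W. and Wang, Y. (2004). On the even permutation polytope. *Linear Algebra Appl.* **389**, 269–281.

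6. De Loera, J. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* **41**, 173–181.

7. Diaconis, P. (1989). A generalization of spectral analysis with application to ranked data. *Ann. Statist.* **17**, 949–979.

8. Diaconis, P. and Eriksson, N. (2006). Markov bases for noncommutative Fourier analysis of ranked data. *J. Symbolic Comput.* **41**, 182–195.

9. Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26**, 363–397. Citations here follow the earlier technical report.

10. Eisenbrand, F., Hunkenschröder, C. and Klein, K.-M. (2018). Faster algorithms for integer programs with block structure. *Proc. ICALP 2018*, Article 49.

11. Grinberg, V. and Sevast'yanov, S. (1980). Value of the Steinitz constant. *Funct. Anal. Appl.* **14**, 125–126.

12. Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* **7**, 484–492.

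13. Hood, J. and Perkinson, D. (2004). Some facets of the polytope of even permutation matrices. *Linear Algebra Appl.* **381**, 237–244.

14. James, G. (1978). *The Representation Theory of the Symmetric Groups.* Lecture Notes in Mathematics 682, Springer, Berlin.

15. Newman, A. (2019). Small simplicial complexes with prescribed torsion in homology. *Discrete Comput. Geom.* **62**, 433–460.

16. Onn, S. (1993). Geometry, complexity, and combinatorics of permutation polytopes. *J. Combin. Theory Ser. A* **64**, 31–49.

17. Santos, F. and Sturmfels, B. (2003). Higher Lawrence configurations. *J. Combin. Theory Ser. A* **103**, 151–164.

18. Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes.* American Mathematical Society, Providence.

19. Sturmfels, B. (1997). Equations defining toric varieties. *Proc. Sympos. Pure Math.* **62**, 437–449.

20. Sturmfels, B. and Welker, V. (2012). Commutative algebra of statistical ranking. *J. Algebra* **361**, 264–286.

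21. Yamaguchi, T., Ogawa, M. and Takemura, A. (2014). Markov degree of the Birkhoff model. *J. Algebraic Combin.* **40**, 293–311.
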